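# A Short Proof of the OCMT Selection Theorem under Uniformly Sparse Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Chudik, Kapetanios and Pesaran on One Covariate at a Time Multiple Testing (OCMT). All six of its conclusions are obtained, at the same or better rates. The setting is theirs, with three conditions made explicit: the error has constant conditional variance; the sparse projection and invertibility conditions hold uniformly over small sets of covariates; and one of the two blocks of covariates has time-invariant covariances. Examples show that these conditions cannot be dropped, and that a "min" in one side condition must be a "max". The proof uses backward elimination to control each null t-ratio over all conditioning sets at once. Its only non-elementary input is Freedman's inequality.

## 1. Introduction

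Applied econometricians often have to choose a few regressors from a long list of candidates. When the list is long relative to the sample, the usual tools are penalised regression (Tibshirani, 1996) and boosting (Bühlmann, 2006). Chudik, Kapetanios and Pesaran (2018), henceforth CKP, proposed OCMT as an alternative. It tests each candidate separately against a multiple testing threshold, and then repeats the tests conditional on the variables already chosen.

Theorem 1 of CKP describes the number of stages, the probability of selecting a pseudo-true model, three selection rates, and the fit of the final regression. We follow the statement and numbering in the authors' slide presentation of the paper. The key to their proof is Lemma 16, a tail bound for a t-ratio with a fixed conditioning set. It belongs to a long sequence of lemmas, supported by more in an online supplement.

We know of no other proof of this theorem. Chudik, Pesaran and Sharifvaghefi (2024) allow unstable parameters, but use one stage and exclude hidden signals. Su, Yang, Zhang and Zhou (2023) treat additive models with independent observations and a different threshold. Kapetanios, Sarafidis and Ventouri (2026) analyse a procedure that admits one variable per stage.

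This paper proves the theorem under the reading of CKP's assumptions given in the abstract and discussed in Section 3.3. Hidden signals, weak signals and a growing number of pseudo-signals are all covered. So are thresholds low enough for noise variables to enter and be conditioned on later.

The simplification is that no probability is computed stage by stage. We show that a false rejection under *some* conditioning set is hardly more likely than a false rejection under a given one. After that, the analysis of the procedure is deterministic.

Several ingredients come from earlier work:

- Handling a data-dependent model by simultaneous inference is the approach of Berk et al. (2013). Bachoc, Blanchard and Neuvial (2018) bound its cost for nearly orthogonal designs.
- Lemma 4 is a deterministic uniform-in-model bound of the kind studied by Kuchibhotla et al. (2018).
- Lemma 2 combines the usual geometric convergence argument for greedy least squares with a counting device in the style of Kleitman and Winston (1982). We have not seen the lemma itself elsewhere.
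- Proposition 1 quantifies a proposition of CKP. Truncating martingale differences, and limiting the model size by Markov's inequality, also follow CKP.

## 2. The Variable Selection Problem and Net Effect Coefficients

The data are generated by

$$y_t=a+\sum_{i=1}^k\beta_ix_{it}+u_t,\qquad t=1,\dots,T,$$

with $k\ge1$ fixed. Of the $n$ candidate covariates, the first $k$ are *signals*, the next $k^*$ are *pseudo-signals*, and the rest are *noise variables*. Distributions may depend on $n$. Every regression includes an intercept, so we set $a=0$.

Write $y,u,x_1,\dots,x_n$ for the $T\times1$ data vectors. Let $x_0$ be the vector of ones and put $x_{n+1}=u$. For combinations $v=\sum_{j=0}^{n+1}\gamma_jx_j$ with nonrandom coefficients, define

$$|v|_1=\sum_j|\gamma_j|,\qquad \langle v,w\rangle=T^{-1}E(v'w),\qquad \|v\|^2=\langle v,v\rangle .$$

For $S\subseteq\{1,\dots,n\}$, let $\Sigma_S=(\langle x_i,x_j\rangle)_{i,j\in S}$. Let $v^S$ be the population residual of $v$, that is, its residual after projection on $\{x_j:j\in S\}$ in this inner product. Let $M_S$ be the sample matrix that produces least squares residuals on $x_0$ and these covariates.

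The *net effect* of covariate $i$ given $S$ is

$$\theta_i(S)=\langle x_i^S,y^S\rangle .$$

CKP use $E(T^{-1}x_i'M_Sy)$ instead. Theorem 1 holds with either definition.

## 3. The OCMT Approach

### 3.1 The stages

For $i\notin S$, the t-ratio and the critical value function are

$$t_i(S)=\frac{x_i'M_Sy}{(x_i'M_Sx_i)^{1/2}\,(T^{-1}y'M_{S\cup\{i\}}y)^{1/2}},\qquad c_p(n,d)=\Phi^{-1}\Big(1-\frac{p}{2cn^{d}}\Big),$$

where $0<p<1$ and $c>0$. An undefined t-ratio is set to zero. Since $\ln(1-\Phi(z))\sim-z^2/2$, we have $c_p(n,d)^2\sim2d\ln n$.

Fix $\delta^*>\delta>0$. Put $\delta_1=\delta$, and $\delta_j=\delta^*$ for $j\ge2$. Starting from $S_0=\emptyset$, stage $j$ forms

$$S_j=S_{j-1}\cup\{i\notin S_{j-1}:|t_i(S_{j-1})|>c_p(n,\delta_j)\}.$$

Once a stage adds nothing, the sequence is constant. Let $\hat P$ be the number of stages that add something, and let $\hat S$ be the final set.

### 3.2 Assumptions

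Throughout, $C$ denotes a finite positive constant that may change from line to line. It never depends on $n$, $i$, $t$ or $S$.

**Assumption 1.** The three blocks $(x_{it})_{i\le k+k^*}$, $(x_{it})_{k+k^*<i\le n}$ and $u_t$ are mutually independent processes. Given its own past, each has mean zero and a nonrandom covariance matrix. For $u_t$ this is a constant $\sigma^2>0$.

**Assumption 2.** For each $q\ge1$, the moments $E|x_{it}|^q$ and $E|u_t|^q$ are bounded uniformly in $i$, $t$ and $n$.

**Assumption 3.** There are constants $m\ge1$ and $\lambda>0$ such that, for every $S$ with $|S|\le m+2$:

(i) the smallest eigenvalue of $\Sigma_S$ is at least $\lambda$;

(ii) the population projection of any member of $S$ on the others has at most $m$ nonzero coefficients.

In addition, (iii) at least one of the two covariate blocks has a covariance matrix that does not depend on $t$.

**Assumption 4.** For some $0\le\vartheta<1/2$ and all $i\le k$, $\;C^{-1}T^{-\vartheta}\le|\beta_i|\le C$.

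### 3.3 Discussion of the assumptions

Write CKP-1, …, CKP-6 for the original assumptions. Assumption 2 is weaker than the exponential tails of CKP-4, and Assumption 4 is weaker than CKP-6. Assumption 1 corresponds to CKP-2 and CKP-3, with independence understood jointly. Assumption 3 corresponds to CKP-5, and CKP-1 is not needed separately.

Three points require interpretation. The examples cited are in Appendix B.

*Error variance.* We take the constant variance in CKP-2 to be a conditional variance. Chudik, Pesaran and Sharifvaghefi (2024, Assumption 2) also require the conditional variance to be nonrandom. A constant unconditional variance is not enough (Example 1).

*Uniformity.* CKP impose their population condition CKP-5 on the selected sets, which are random. We impose it on all sets of at most $m+2$ covariates, with uniform constants.

When the data have an everywhere positive density, every such set is the first-stage selection with positive probability for large $n$. It is selected whenever its members are close to $y$ and the other covariates are nearly uncorrelated with $y$ in the sample. For other distributions, our condition may cover sets that cannot occur. Invertibility must be uniform (Example 2), and sets of noise variables cannot be exempted (Example 5).

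*Time invariance.* CKP-5 writes the second moment matrix at date $t$ without a time index. Taken literally, this implies (iii). CKP's Lemma 16 also uses a constant variance condition to obtain its sharp exponent. Without (iii), that exponent can be wrong (Example 3).

### 3.4 Theoretical results

The first result says that the omitted signals cannot all be hidden.

**Proposition 1.** *Under Assumptions 1–4 there is a constant $\lambda_0>0$ with the following property. If $S$ omits a signal, then $|\theta_i(S)|\ge\lambda_0|\beta_i|$ for some omitted signal $i$.*

Let $\mathcal K=\{1,\dots,k\}$. The event that a pseudo-true model is selected is $\mathcal A_0=\{\mathcal K\subseteq\hat S\subseteq\{1,\dots,k+k^*\}\}$. Define

$$TPR=\frac{|\hat S\cap\mathcal K|}{k},\quad FPR=\frac{|\hat S\setminus\mathcal K|}{n-k},\quad FDR=\frac{|\hat S\setminus\mathcal K|}{\max\{1,|\hat S|\}},\quad F_{\tilde u}=\frac{y'M_{\hat S}y}{T}.$$

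**Theorem 1.** *Let Assumptions 1–4 hold. Let $n\to\infty$ with $T\asymp n^{\kappa_1}$ and $k^*=O(n^\epsilon)$, where $\kappa_1>0$ and $0\le\epsilon<\min\{1,\kappa_1/3\}$. Fix any $0<\varkappa<1$ and put $r_n=n^{1-\kappa_1/3-\varkappa\delta}$.*

*(a) Number of stages.* $\Pr(\hat P>k)=O(n^{1-\varkappa\delta^*})+O(r_n)$.

*(b) Pseudo-true model.* $\Pr(\mathcal A_0)=1-O(n^{1-\varkappa\delta})$.

*(c) True positive rate.* $E(TPR)=1-O(r_n)$. *If $\delta>1-\kappa_1/3$, then $TPR\to_p1$.*

*(d) False positive rate.* $E(FPR)\le k^*/(n-k)+O(n^{-\varkappa\delta})+O(r_n)$. *If $\delta>\max\{0,1-\kappa_1/3\}$, then $FPR\to_p0$.*

*(e) False discovery rate. Let $\delta>1$. Suppose that, with probability tending to one, every pseudo-signal $i$ has $|\theta_i(S_{j-1})|\ge C^{-1}T^{-\vartheta}$ at some stage $j$. Then $FDR=k^*/(k+k^*)$ with probability tending to one.*

*(f) Residual norm. If $\delta>1-\kappa_1/3$, then $E|F_{\tilde u}-\sigma^2|\to0$.*

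These bounds imply CKP's, which contain further remainder terms such as $O(n^{2-\varkappa\delta^*})$ in (b). CKP state (d) as an equality with an extra $O(n^{\epsilon-1})$ term. That form follows because $FPR\ge0$ and $k^*/(n-k)=O(n^{\epsilon-1})$.

Their conditions $\delta^*>1$ in (d) and $\delta^*>2$ in (e) and (f) are not needed. Using the same $\vartheta$ in (e) and in Assumption 4 loses nothing, since both conditions survive an increase in $\vartheta$.

One printed clause needs correcting. CKP's condition for $FPR\to_p0$ has $\min\{0,1-\kappa_1/3\}$, which places no restriction on $\delta>0$. Their own bound requires the maximum, and Example 4 shows that the version with the minimum is false.

## 4. Main Intuition Behind the Proof

OCMT conditions on sets chosen from the data, so a tail bound for each fixed set does not suffice. A union bound over all supports of size $m$ would cost a factor of order $n^m$ and destroy the rates.

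However, most conditioning sets give almost the same residual. Suppose a block has covariances $0.5^{|i-j|}$, so that it satisfies Assumption 3 with $m=2$. Then $x_i^S$ depends only on the nearest member of $S$ on each side of $i$, and hardly at all on a distant one.

Lemma 2 shows that this is general. Start from the regression on all covariates, and repeatedly delete the variable outside $S$ with the largest absolute coefficient. The residual approaches $x_i^S$ geometrically, while sparsity leaves only a bounded number of choices at each step. The number of residuals that matter is therefore polynomial in the inverse of the accuracy, whatever the value of $n$.

The union bound then costs an arbitrarily small power of $n$, which $\varkappa<1$ absorbs. We obtain one small random set that contains every noise variable the procedure could select at any stage.

## 5. Conclusion

Under Assumptions 1–4, the OCMT theorem follows from one covering argument, one martingale inequality and one expansion of the t-ratio. No conditioning on the outcomes of earlier stages is required. It would be useful to know how far exact sparsity in Assumption 3 can be relaxed, given that Example 5 rules out bounded $\ell_1$ norms as a substitute.

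## Appendix A. Background Lemmas and Proofs

The conditions of Theorem 1 are maintained, and $n$ is large. Every $O(\cdot)$ and $o(\cdot)$ term has a nonrandom bound that is uniform in $i$ and $S$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$.

### A.1 Population residuals

**Lemma 1.** *For every $S$ and every $v\in\{x_1,\dots,x_n,y\}$, the projection $v-v^S$ has at most $km$ nonzero coefficients, and $|v^S|_1\le C$. There is also a constant $\lambda_0>0$ such that*

$$\Big\|\sum_{j=0}^{n+1}\gamma_jx_j\Big\|^2\ge\lambda_0\sum_{j=0}^{n+1}\gamma_j^2\quad\text{for all }\gamma. \tag{1}$$

*In particular, $\|y^S\|$, and $\|x_i^S\|$ for $i\notin S$, lie between $\sqrt{\lambda_0}$ and $C$.*

*Proof.* Let $i\notin S$. Among the sets $J\subseteq S$ with $|J|\le m$, choose one that minimises $\|x_i^J\|$. For $j\in S$, Assumption 3(ii) gives $x_i^{J\cup\{j\}}=x_i^{J'}$ for some $J'\subseteq S$ with $|J'|\le m$. So adding $x_j$ does not shorten the residual, which means that $\langle x_i^J,x_j\rangle=0$. Hence $x_i^S=x_i^J$.

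Assumption 3(i) now gives $\|x_i^S\|^2\ge\lambda$ and $|x_i^S|_1^2\le(m+1)\|x_i\|^2/\lambda\le C$. For $i\in S$ we have $x_i^S=0$. The first assertion follows, because $y^S=u+\sum_{i\le k}\beta_ix_i^S$.

The bound $\|x_i^S\|^2\ge\lambda$ shows that the full matrix $\Sigma=\Sigma_{\{1,\dots,n\}}$ is invertible. Row $i$ of $\Sigma^{-1}$ is the coefficient vector of $x_i^U/\|x_i^U\|^2$, where $U=\{1,\dots,n\}\setminus\{i\}$. Thus $\Sigma^{-1}$ has bounded absolute row sums, and hence bounded eigenvalues. This gives (1), since $x_0$ and $u$ have norms $1$ and $\sigma$ and are orthogonal to each other and to the covariates. ∎

**Proof of Proposition 1.** Let $H=\mathcal K\setminus S$ and $w=\sum_{i\in H}\beta_ix_i^S$, so that $y^S=w+u$. For $i\in H$, the coefficient of $x_i$ in $w$ is $\beta_i$. By (1),

$$\sum_{i\in H}\beta_i\theta_i(S)=\|w\|^2\ge\lambda_0\sum_{i\in H}\beta_i^2 .$$

Hence $\beta_i\theta_i(S)\ge\lambda_0\beta_i^2$ for some $i\in H$. ∎

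**Lemma 2.** *There is a constant $D$ with the following property. For each $v\in\{x_1,\dots,x_n,y\}$ and $0<\alpha<1$, the subsets of $\{1,\dots,n\}$ can be split into at most $C\alpha^{-D}$ classes such that $|v^S-v^{S'}|_1\le\alpha$ whenever $S$ and $S'$ are in the same class.*

*Proof.* Fix $S$. For $U\supseteq S$, write $v=v^U+\sum_{j\in U}\gamma_jx_j$. Taking residuals on $S$ and applying Pythagoras' theorem gives

$$\Delta(U):=\|v^S\|^2-\|v^U\|^2=\|v^S-v^U\|^2=\Big\|\sum_{j\in U\setminus S}\gamma_jx_j^S\Big\|^2. \tag{2}$$

Let $g$ be the largest $|\gamma_j|$ with $j\in U\setminus S$, or zero if there is no such $j$. At most $km$ of the $\gamma_j$ are nonzero, so $\Delta(U)\le Cg^2$.

If $g=0$, put $U'=U$. Otherwise obtain $U'$ by deleting an index $j\in U\setminus S$ with $|\gamma_j|=g$. In that case (2), with $U'$ in place of $S$, gives

$$\Delta(U)-\Delta(U')=g^2\|x_j^{U'}\|^2\ge\lambda_0g^2 .$$

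In both cases $U'\supseteq S$ and $\Delta(U')\le\rho\,\Delta(U)$, for a constant $\rho\in(0,1)$.

Start from $U=\{1,\dots,n\}$ and take $r$ such steps. The resulting set $U_r$ satisfies $\|v^S-v^{U_r}\|^2\le C\rho^r$. Each step either does nothing or deletes one of at most $km$ indices, and this list of indices depends only on $v$ and the current $U$. So as $S$ varies, $U_r$ takes at most $(km+1)^r$ values.

Group the sets $S$ by the value of $U_r$. Within a group, $\|v^S-v^{S'}\|\le C\rho^{r/2}$. This difference has at most $2km$ nonzero coefficients, so (1) gives $|v^S-v^{S'}|_1\le C\rho^{r/2}$. Taking the least $r$ for which this bound is at most $\alpha$ proves the lemma, with $D=2\ln(km+1)/\ln(1/\rho)$. ∎

### A.2 Sample moments

Put $\ell=T^{1/3}$ and $L=T^\eta$, where $\eta>0$ is fixed and small enough that

$$\eta<1/12,\qquad \eta<1/2-\vartheta,\qquad 4D\kappa_1\eta<(1-\varkappa)\delta. \tag{3}$$

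We use the inequality of Freedman (1975, Theorem 1.6). If $\zeta_t$ are martingale differences with $|\zeta_t|\le b$ and $\sum_tE(\zeta_t^2\mid\mathcal F_{t-1})\le V$ almost surely, then for $s>0$,

$$\Pr\Big(\Big|\sum_t\zeta_t\Big|\ge s\Big)\le2\exp\Big(-\frac{s^2}{2(V+bs)}\Big).$$

**Lemma 3.** *Let $\xi_1,\dots,\xi_T$ be martingale differences with $E|\xi_t|^q\le C_q$ for every $q$. The following bounds depend on the $\xi_t$ only through the constants $C_q$.*

*(i) $\Pr(|\sum_t\xi_t|>\sqrt TL)$ is negligible.*

*(ii) If $\sum_tE(\xi_t^2\mid\mathcal F_{t-1})\le T$ and $z_n\sim\sqrt{2d\ln n}$ with $d>0$, then $\Pr(|\sum_t\xi_t|>z_n\sqrt T)\le n^{-d+o(1)}$.*

*Proof.* Let $\zeta_t$ be $\xi_t1\{\xi_t^2\le L\}$ minus its conditional mean. Then $|\zeta_t|\le2\sqrt L$, and the conditional variance of $\zeta_t$ is at most $\min\{L,E(\xi_t^2\mid\mathcal F_{t-1})\}$. For every $q$,

$$E\sum_t|\xi_t-\zeta_t|\le2\sum_tE\big(|\xi_t|1\{\xi_t^2>L\}\big)\le2TC_qL^{(1-q)/2}.$$

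By Markov's inequality, $\sum_t\xi_t$ and $\sum_t\zeta_t$ differ by more than one with negligible probability.

Now apply Freedman's inequality with $b=2\sqrt L$. For (i), take $V=TL$ and $s=\sqrt TL-1$, so that the exponent is asymptotic to $-L/2$. For (ii), take $V=T$ and $s=z_n\sqrt T-1$, so that it is asymptotic to $-d\ln n$. ∎

From now on $\mathcal F_t$ is generated by all three blocks up to date $t$. By Assumption 1, the blocks at date $t$ are independent given $\mathcal F_{t-1}$, with zero means and nonrandom covariances. Hence $x_{it}x_{jt}-E(x_{it}x_{jt})$ is a martingale difference for all $0\le i,j\le n+1$. Define

$$\nu(v,w)=T^{-1/2}\big(v'w-T\langle v,w\rangle\big),\qquad \mathcal E=\Big\{\max_{0\le i,j\le n+1}|\nu(x_i,x_j)|\le L\Big\}.$$

By Lemma 3(i) and a union bound, $\Pr(\mathcal E^c)$ is negligible. Since $\nu$ is bilinear,

$$|\nu(v,w)|\le L\,|v|_1|w|_1\quad\text{on }\mathcal E. \tag{4}$$

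### A.3 The t-ratios

**Lemma 4.** *On $\mathcal E$, for $|S|\le\ell+1$ and $v,w\in\{x_1,\dots,x_n,y\}$,*

$$v'M_Sw=(v^S)'w^S+o(\sqrt T)=T\langle v^S,w^S\rangle+O(\sqrt TL). \tag{5}$$

*Consequently, on $\mathcal E$, for $|S|\le\ell$ and $i\notin S$,*

$$t_i(S)=(1+o(1))\,\frac{\sqrt T\,\theta_i(S)+\nu(x_i^S,y^S)+o(1)}{\|x_i^S\|\,\|y^{S\cup\{i\}}\|}, \tag{6}$$

$$|\theta_i(S)|\ge C^{-1}T^{-\vartheta}\ \Longrightarrow\ |t_i(S)|>c_p(n,\delta^*). \tag{7}$$

*Proof.* Let $Q$ have columns $x_0$ and $x_j$, $j\in S$. Each entry of $T^{-1}Q'Q$ is within $L/\sqrt T$ of its mean, and $(\ell+2)L/\sqrt T\to0$. By (1), the smallest eigenvalue of $Q'Q$ is therefore at least $\lambda_0T/2$. Since $v-v^S$ and $w-w^S$ lie in the column space of $Q$,

$$v'M_Sw=(v^S)'w^S-(Q'v^S)'(Q'Q)^{-1}(Q'w^S).$$

The entries of $Q'v^S$ and $Q'w^S$ have mean zero, so they are $O(\sqrt TL)$ by (4) and Lemma 1. The last term is thus $O(\ell L^2)$, which is $o(\sqrt T)$ by (3). One more use of (4) completes (5).

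Substituting (5) into the three factors of $t_i(S)$ gives (6), because the norms are bounded away from zero. Finally, (7) follows from (6), since $\nu(x_i^S,y^S)=O(L)$ and $T^{1/2-\vartheta}$ dominates both $L$ and $\sqrt{\ln n}$. ∎

Call $S$ *null for $i$* if $|S|\le\ell$, $i\notin S$, and either $i$ is a noise variable or $S\supseteq\mathcal K$. Define

$$R_d=\{i:\ |t_i(S)|>c_p(n,d)\text{ for some }S\text{ that is null for }i\}.$$

**Lemma 5.** *For $d\in\{\delta,\delta^*\}$, $\;E(|R_d|\,1_{\mathcal E})=O(n^{1-\varkappa d})$.*

*Proof.* Fix $i$, and first consider one null set $S$. Put $v=x_i^S$ and $w=y^S$. If $i$ is a noise variable, then $v$ involves only noise variables and $w$ involves none, because the blocks are orthogonal. If $S\supseteq\mathcal K$, then $w=u$. In either case $v$ and $w$ are built from different blocks. Hence $\theta_i(S)=0$ and $y^{S\cup\{i\}}=y^S$.

For the same reason, $v_tw_t$ is a martingale difference with conditional variance $E(v_t^2)E(w_t^2)$. By Assumptions 1 and 3(iii), one of these two factors does not depend on $t$. The conditional variances therefore sum to $T\|v\|^2\|w\|^2$. All moments of $v_tw_t/(\|v\|\|w\|)$ are bounded, by Lemma 1 and Assumption 2. So Lemma 3(ii) shows that $Z_S=\nu(v,w)/(\|v\|\|w\|)$ satisfies

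$$\Pr(|Z_S|>z_n)\le n^{-d+o(1)}\quad\text{whenever }z_n\sim c_p(n,d). \tag{8}$$

Next apply Lemma 2 to $x_i$ and to $y$ with $\alpha=L^{-2}$, and intersect the two partitions. This gives at most $CL^{4D}$ nonrandom classes. From each class that contains a null set, choose one null set as its representative.

Suppose $S'$ represents the null set $S$. On $\mathcal E$, bilinearity and (4) give

$$|\nu(x_i^S,y^S)-\nu(x_i^{S'},y^{S'})|\le CL\alpha=o(1).$$

The corresponding norms differ by $O(\alpha)$. Hence (6) becomes $t_i(S)=(1+o(1))Z_{S'}+o(1)$.

On $\mathcal E$, then, $i\in R_d$ forces $|Z_{S'}|>z_n$ for some representative $S'$, where $z_n\sim c_p(n,d)$ is nonrandom. By (8) and (3),

$$\Pr(\mathcal E\cap\{i\in R_d\})\le CL^{4D}n^{-d+o(1)}=O(n^{-\varkappa d}).$$

Summing over $i$ completes the proof. ∎

### A.4 Proof of Theorem 1

Let $\mathcal G=\mathcal E\cap\{|R_\delta|\le\ell/2\}$. By Lemma 5 and Markov's inequality, $\Pr(\mathcal G^c)=O(r_n)$. Also $k+k^*\le\ell/2$, because $\epsilon<\kappa_1/3$.

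On $\mathcal G$, every $S_j$ lies in $\{1,\dots,k+k^*\}\cup R_\delta$. Indeed, if this holds for $S_{j-1}$, then $|S_{j-1}|\le\ell$. So $S_{j-1}$ is null for each noise variable outside it, and any noise variable added at stage $j$ belongs to $R_\delta$.

By Proposition 1 and (7), each stage then adds a signal until none is left. Thus, on $\mathcal G$,

$$\mathcal K\subseteq S_k\subseteq\hat S\subseteq\{1,\dots,k+k^*\}\cup R_\delta,\qquad|\hat S|\le\ell. \tag{9}$$

(a) On $\mathcal G$, the set $S_k$ is null for every $i\notin S_k$. Stage $k+1$ uses $\delta^*$, so $\hat P>k$ requires $R_{\delta^*}\ne\emptyset$. Now apply Lemma 5.

(b) By (9), $\mathcal A_0$ contains $\mathcal E\cap\{R_\delta=\emptyset\}$. By Lemma 5, this event has probability $1-O(n^{1-\varkappa\delta})$.

(c), (d) On $\mathcal G$, (9) gives $TPR=1$ and $FPR\le(k^*+|R_\delta|)/(n-k)$. Both rates lie in $[0,1]$, so the bounds follow on taking expectations. If $\delta>1-\kappa_1/3$, then $r_n\to0$ for $\varkappa$ close enough to one, which gives the limits.

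(e) Since $\delta>1$, the event $\mathcal E\cap\{R_\delta=\emptyset\}$ has probability tending to one. On it, (7) shows that a pseudo-signal with the stated net effect at stage $j$ belongs to $S_j$. So $\hat S=\{1,\dots,k+k^*\}$ with probability tending to one.

To cover CKP's definition of the net effect, let $|S|\le\ell$. The variable $|T^{-1}x_i'M_Sy|$ is at most $T^{-1}(x_i'x_i\,y'y)^{1/2}$, which has a bounded second moment. Using (5) on $\mathcal E$ and the Cauchy–Schwarz inequality on $\mathcal E^c$,

$$E(T^{-1}x_i'M_Sy)=\theta_i(S)+O(L/\sqrt T).$$

The remainder is $o(T^{-\vartheta})$, so either definition may be used.

(f) On $\mathcal G$ we have $y^{\hat S}=u$, so (5) gives $F_{\tilde u}=\sigma^2+o(1)$. Always $0\le F_{\tilde u}\le y'y/T$, which has a bounded second moment. Hence $E|F_{\tilde u}-\sigma^2|\le o(1)+C\Pr(\mathcal G^c)^{1/2}\to0$. ∎

**Remark (arbitrarily correlated noise).** Suppose Assumption 3(i)–(ii) is imposed only within the first block, and each noise variable has $\|x_i\|^2\ge\lambda$. Then (b) and (e) still hold, and so does (f) when $\delta>1$.

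To see this, confine $S$ and $U$ in the lemmas to the first block, apart from the tested variable in $S\cup\{i\}$. A noise variable then has $x_i^S=x_i$, and (1) is needed only for combinations containing at most one noise variable. On $\mathcal E\cap\{R_\delta=\emptyset\}$, the induction above keeps every $S_j$ inside the first block. This event replaces $\mathcal G$.

## Appendix B. Examples

These examples explain the choices made in Section 3 and are not used in the proof. Unless stated otherwise, $k=1$, $\beta_1=1$, and all covariates and errors are independent standard normals. We take $k^*=0$. In Examples 1–4 the covariates are independent, so a slowly growing number of non-signals could equally be assigned to the first block.

**Example 1 (unconditional error variance).** Let $T=n$ and $\delta>1$, and let the noise variables be Laplace with unit variance. Let $u_1=\pm1$ with equal probability. For $t>1$ let $u_t=\sqrt2\,1\{u_1=1\}e_t$, with $e_t$ standard normal. Then $u_t$ is a martingale difference with $Eu_t^2=1$.

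On $\{u_1=-1\}$, stage 1 selects exactly the signal with probability tending to one. At stage 2, $t_i(\{1\})=-(1+o_p(1))x_{i1}+o_p(1)$ uniformly in $i$. The largest of these ratios is of order $\ln n$. So $\limsup\Pr(\mathcal A_0)\le1/2$ for every $\delta^*$.

**Example 2 (non-uniform invertibility).** Let $n=T^2$ and let the errors be Laplace. Let each noise observation equal $\pm1$ with probability $1/(2T)$ each, and zero otherwise. Every $\Sigma_S$ is diagonal and invertible.

With probability tending to one, some noise variable is nonzero only at the date where $|y_t|$ is largest. Its first-stage t-ratio is of order $\ln T$. So $\Pr(\mathcal A_0)\to0$ for every $\delta$.

**Example 3 (both blocks heteroskedastic).** Let $T=n$. Give every covariate variance $1/2$ at odd dates and $3/2$ at even dates. Given $y$, the first-stage numerators of the noise variables are independent centred normals with variance $(9/4+o_p(1))T$. Their squared denominators are $(2+o_p(1))T$, uniformly in $i$.

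The largest squared noise t-ratio is thus $(9/4+o_p(1))\ln n$. So $\Pr(\mathcal A_0)\to0$ for $1<\delta<9/8$.

**Example 4 ("min" in place of "max").** Take $c=1$, $\delta=1/2$ and $T=\lceil p\sqrt n+n^{3/8}\rceil$. Given $y$, the first-stage noise tests are independent. By the Student distribution, each rejects with probability $pn^{-1/2}(1+O(T^{-1}\ln^2n))$. Hence $|S_1|=p\sqrt n+O_p(n^{1/4})$.

Fix a noise variable $i$ and put $S=S_1\setminus\{i\}$, which does not depend on $x_i$. Given the other data, the sample partial correlation $\hat\rho$ of $x_i$ and $y$ given $S$ is distributed as one coordinate of a uniform unit vector. The dimension is $T-|S|-1=(1+o_p(1))n^{3/8}$.

Thus $|t_i(S)|\ge\sqrt T|\hat\rho|$, which is of order $n^{1/16}$. With probability tending to one, $i$ is selected by stage 2. So $E(FPR)\to1$ for every $\delta^*$.

**Example 5 (non-sparse projections among noise variables).** Take $T=n^{12}$, $\beta_1=T^{-1/4}$, $\delta=1/4$ and $\delta^*=3/2$. For $i>1$ let $x_i=f+e_i$, where $f$ and the $e_i$ are independent standard normal vectors. For a set $N$ of noise variables and a noise variable $i\notin N$,

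$$x_i^N=x_i-\frac{1}{|N|+1}\sum_{j\in N}x_j .$$

Only Assumption 3(ii) fails. The proof of Lemma 4 still applies, with polynomially small errors, because (1) holds and these residuals have bounded $|\cdot|_1$.

The variables $g_0=f'u/\sqrt{u'u}$ and $g_i=e_i'u/\sqrt{u'u}$ are independent standard normals. Up to those errors,

$$t_i(\emptyset)=\frac{g_0+g_i}{\sqrt2},\qquad t_i(\{1\}\cup N)=\frac{g_i+(g_0-\sum_{j\in N}g_j)/(|N|+1)}{\sqrt{1+1/(|N|+1)}}.$$

Put $h=\sqrt2\,c_p(n,\delta)\sim\sqrt{\ln n}$. Condition on $g_0$, which by symmetry we take to be positive. Stage 1 selects the signal and $n^{1/2+o_p(1)}$ noise variables. Those from the upper tail outnumber those from the lower tail by a factor asymptotic to $e^{2g_0h}\to\infty$. So the selected $g_j$ have average $(1+o_p(1))h$.

Some unselected variable has $g_i=-(1+o_p(1))h$. Its second-stage t-ratio is $-(2+o_p(1))h$, whereas $c_p(n,\delta^*)\sim\sqrt3\,h$. Hence $\Pr(\hat P>k)\to1$, although the bound in (a) tends to zero for $\varkappa>2/3$.
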